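\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{The Exact Optimal Error of Semi-Decentralized Least Squares on High-Dimensional Random Data, over All Protocols with $o(d^2)$-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-decentralized federated learning (SD-FL) combines cheap device-to-device (D2D) exchanges with costly device-server (DS) rounds. Its convergence theory bounds the error of particular algorithms, but does not say what a given schedule of exchanges can achieve. We answer this question exactly for ridge regression on random data. The signal and noise are Gaussian, the regularizer matches them, and the design matrices are independent, bounded and concentrated, with known laws. This covers Gaussian features with a different covariance at every client. Fix any network and any finite, data-independent schedule, and let the dimension $d$ grow. We prove that the least mean squared error over \emph{all} protocols with $o(d^2)$-bit messages is given by an explicit recursion: the subordination iteration of free probability, run with the delays of the network. The lower bound makes no span, oracle or computational assumption. Expectation propagation attains it with $O(d\log d)$-bit messages. For isotropic Gaussian features and $S$ equal subnets, the formula shows that unlimited D2D communication improves the asymptotic convergence exponent by a factor of at most $S/(S-1)$. It also shows a phase transition when a subnet holds $d$ samples. Finally, it proves the classical $\sqrt\kappa$ round lower bound, with the sharp rate, for arbitrary protocols with $o(d^2)$-bit messages.
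\end{abstract}

\section{Introduction}
\noindent In federated learning (FL), $n$ clients fit a common model without gathering their data in one place. Its basic test problem is regularized least squares:
\begin{align}
\min_{x\in\mathbb R^d} f(x)&=\sum_{i=1}^n \ell_i(x)+\frac\lambda2\|x\|^2, \label{eq:f}\\
\text{where } \ell_i(x)&=\tfrac12\|A_ix-y_i\|^2 .
\end{align}
Client $i$ alone holds the data $D_i=(A_i,y_i)$. With $H_i=A_i^\top A_i$ and $b_i=A_i^\top y_i$, the minimizer is $x^\star=(\lambda I+\sum_iH_i)^{-1}\sum_ib_i$. One round of communication would suffice if each client could upload the $d^2$ entries of $H_i$. Practical methods send vectors instead, and pay for this with many rounds.

\subsection{Semi-Decentralized FL}
SD-FL tries to lower this cost by grouping nearby clients into subnets \cite{lin}. Clients talk within their subnet over D2D links, and a server occasionally contacts a few sampled members of each subnet. Between contacts, each subnet drifts towards the minimizer of its own loss.

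Chen, Wang and Brinton \cite{cwb} correct this drift with two levels of gradient tracking. Their method, {\tt SD-GT}, converges without a bound on gradient diversity. They use its convergence bound as a proxy for performance, in order to choose the sampling rates and the number $K$ of D2D rounds per global round. On a least squares problem with Gaussian signal, features and noise, they also observe that D2D cooperation speeds up convergence.

\subsection{The Value of a Communication Schedule}
An upper bound for one algorithm cannot tell a designer what another D2D round, another uplink or a larger subnet is worth. That requires the best performance of any algorithm on the schedule. The standard multi-round lower bounds do not supply it. They hold up to constant factors, and they confine the iterates to a linear span or hide the loss behind an oracle. A real client knows its whole dataset and may send any function of it. This leads to the question:
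\begin{center}
\textbf{\textit{Given a schedule of D2D and DS transmissions, what is the smallest error that any protocol can reach, if its messages are too short to carry a Hessian?}}
\end{center}
We answer it exactly, in high dimension, for a family of random problems that contains the synthetic data model of \cite{cwb}. The key is that a message of $o(d^2)$ bits, however it is computed, is worth no more than one observation of the signal through a specific Gaussian channel.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item For every fixed network and finite schedule, we determine the least mean squared error at every node and time, over all protocols with $o(d^2)$-bit messages, as $d\to\infty$ (Theorem~\ref{thm:main}). Local computation is unlimited, and clients may have different feature distributions.
\item The optimum is attained by a form of expectation propagation, which we call {\tt SD-EP} (Sec.~\ref{sec:method}). The update rule is known in substance. Our contribution is the proof that no protocol does better.
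\item For isotropic Gaussian features and $S\ge2$ equal subnets, we find the optimal linear rate in closed form (Theorem~\ref{thm:iso}). Unlimited D2D communication improves its exponent by a factor of at most $S/(S-1)$. Its effect on the early rounds can be much larger. Suppose that there are more samples than dimensions in total. Then the number of rounds needed to come within a factor two of the centralized risk is logarithmic, doubly logarithmic or bounded in the signal-to-noise ratio, according to whether a subnet's sample-to-dimension ratio is below, at or above one (Corollaries~\ref{cor:phase} and~\ref{cor:design}).
\item We deduce a worst-case bound. For fixed $T$ and condition number $\kappa$, no protocol with $o(d^2)$-bit messages can guarantee to shrink the distance to the minimizer by a better factor than $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{T}$ in $T$ rounds (Theorem~\ref{thm:worst}).
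\end{itemize}
These results have the following scope. The numbers of nodes and time slots stay fixed as $d$ grows, and the schedule does not depend on the data. The exact formula needs Gaussian signal and noise, a matched $\lambda$, and independent, bounded, concentrated designs. {\tt SD-EP} uses the laws of the designs. If these laws are unknown, the lower bound still holds, but we do not claim that it is tight.

\section{Related Works}
\subsection{Semi-Decentralized Federated Learning}
Convergence bounds for SD-FL have been proved for local consensus \cite{lin}, for gradient tracking \cite{cwb,pisco}, and for different ways of redistributing the server's model \cite{rodio}. On star networks, drift is handled by control variates \cite{scaffold}, local Newton-type steps \cite{dane} and operator splitting \cite{fedsplit}. Each of these analyses concerns a particular algorithm.

\subsection{Lower Bounds for Distributed Optimization}
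Arjevani and Shamir \cite{as} prove an $\Omega(\sqrt\kappa\log(1/\epsilon))$ round bound under a span-type assumption. Without that assumption they obtain an $\Omega(d^2)$-bit bound for a single round. Later multi-round bounds, including recent ones, use span models \cite{scaman,kluger} or oracle models \cite{graph,novoselov}.

Information-theoretic bounds for distributed estimation \cite{zdjw,braverman} cover all protocols. They count total bits, and reduce to the centralized rate once each client may send a model vector. Quadratic bit bounds are known for exact or ill-conditioned linear problems \cite{vww,dks}, but they do not give the error as a function of the number of rounds. We know of no earlier exact multi-round characterization for unrestricted protocols.

\subsection{Message Passing and High-Dimensional Asymptotics}
{\tt SD-EP} is expectation propagation \cite{minka,opper,vehtari} with deterministic precisions, as in orthogonal and vector approximate message passing \cite{oamp,vamp}. Those methods are known to produce asymptotically Gaussian errors, with the latest message summarizing the earlier ones \cite{takeuchi}. Celentano, Montanari and Wu \cite{cmw} show that approximate message passing is optimal among first-order methods, which is the closest result in spirit. Dobriban and Sheng \cite{wonder} compute the risk of the best one-shot weighted average of local ridge estimators. Without delays, our recursion is the subordination iteration for free convolution \cite{bb,bms}.

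Our converse follows the round-by-round plan of pointer-chasing arguments \cite{nw}. It moves between Wasserstein distance and entropy, as Polyanskiy and Wu do for interference channels \cite{pw}, and uses the inequalities of \cite{talagrand,ov,lnp}.

\section{Proposed Method}\label{sec:method}
We define schedules and protocols (Sec.~\ref{sec:net}), present {\tt SD-EP} (Sec.~\ref{sec:alg}), and relate it to familiar methods (Sec.~\ref{sec:conn}).

\subsection{Network Model and Timescales}\label{sec:net}
The nodes are the clients $1,\dots,n$ and a server $0$. The server has no data, so $H_0=0$ and $b_0=0$. A \emph{schedule} lists, for each of finitely many slots $k=1,2,\dots$, the directed links that are active. It is known to all nodes. Random client sampling is covered by conditioning on its outcome. Two examples are of particular interest.
\begin{itemize}
\item In an \emph{SD-FL schedule}, a global round consists of $K$ slots on the D2D graphs, an uplink slot from the sampled clients, and a downlink slot to them.
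\item In the \emph{star schedule}, round $t$ consists of an uplink from all clients in slot $2t-1$ and a downlink to all clients in slot $2t$.
\end{itemize}

In a \emph{$B$-bit protocol}, every active link carries at most $B$ bits per slot. A message may be any measurable function of the sender's data, the messages it received in earlier slots, and shared randomness.

The \emph{event} $e=(i,k)$ is the moment at which node $i$ prepares its messages for slot $k$. An \emph{output at $e$} is any function of what node $i$ knows at that moment. Let $\prec$ be the causal order \cite{lamport}. It is the transitive closure of the relations $(i,k)\prec(i,k+1)$, and $(j,k)\prec(i,k+1)$ whenever the link $j\to i$ is active in slot $k$. We write $e^-=(i,k-1)$. We also write $e[j]$ for the latest event of node $j$ that precedes $e$, or $(j,0)$ if there is none.

\subsection{Learning Model}\label{sec:alg}
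Each node publishes a quadratic surrogate $\frac12x^\top\Lambda x-h^\top x$ of its loss. Initially $\Lambda_{(j,0)}=0$ and $h_{(j,0)}=0$.

\textbf{Curvatures.} For $e=(i,k)$, define
\begin{equation}\label{eq:rec}
\Omega_e=\lambda I+\sum_{j\ne i}\Lambda_{e[j]},\qquad
G_e=\E\big[(\Omega_e+H_i)^{-1}\big],\qquad
\Lambda_e=G_e^{-1}-\Omega_e .
\end{equation}
These matrices are deterministic. They depend only on $\lambda$, the schedule and the laws of the $H_i$, so they are never transmitted.

\textbf{Local Updates.} Node $i$ minimizes the sum of its own loss, the regularizer and the latest surrogates that it has received. It then refreshes its own surrogate:
\begin{equation}\label{eq:upd}
r_e=\sum_{j\ne i}h_{e[j]},\qquad
x_e=(\Omega_e+H_i)^{-1}(b_i+r_e),\qquad
h_e=Q\big(G_e^{-1}x_e-r_e\big).
\end{equation}
Here $Q$ rounds each coordinate to the nearest multiple of $1/d$ in $[-d,d]$.

\begin{algorithm}[ht]
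\caption{{\tt SD-EP}: Semi-Decentralized Expectation Propagation}
Every node starts a table with the entry $h_{(j,0)}=0$ for each node $j$\;
\For{each slot $k$, at all nodes $i$ in parallel}{
compute $x_{(i,k)}$ and $h_{(i,k)}$ by \eqref{eq:upd}, and store $h_{(i,k)}$ in the table\;
send the table over the active outgoing links\;
for each $j$, keep the most recent entry seen so far\;
}
\end{algorithm}

A message holds at most $n$ nonzero vectors, so it has $O(d\log d)$ bits. On the star schedule, one vector up and one sum down suffice.

\subsection{Connection with Existing Methods}\label{sec:conn}
\textbf{Case 1: Gradient tracking.} Ignoring the rounding, \eqref{eq:upd} gives $h_e=\Lambda_ex_e-\nabla\ell_i(x_e)$. Hence $x_e$ is the solution $x$ of
\[
\nabla\ell_i(x)+\lambda x+\sum_{j\ne i}\Big[\nabla\ell_j(x_{e[j]})+\Lambda_{e[j]}\,(x-x_{e[j]})\Big]=0 .
\]
As in {\tt SD-GT}, a node corrects its gradient with stale gradients of the others. Here each stale gradient is also extrapolated to the current point, using a curvature that grows as information spreads.

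\textbf{Case 2: One-shot averaging.} With rotation-invariant designs and one round on the star schedule, the server outputs a weighted sum of local ridge estimators. This is the class studied in \cite{wonder}.

\section{Analysis and Optimization}
We state the assumptions (Sec.~\ref{sec:ass}) and results (Sec.~\ref{sec:res}), outline the proof (Sec.~\ref{sec:sketch}), and draw consequences for network design (Sec.~\ref{sec:design}). Complete proofs are in the appendices.

\subsection{Convergence Analysis Assumptions}\label{sec:ass}
\begin{assumption}\label{a:model}\textbf{(Gaussian linear model)}
We have $y_i=A_i\theta+\nu_i$, where $\theta\sim\N(0,I/\lambda)$ and $\nu_i\sim\N(0,I)$. The variables $\theta,A_1,\dots,A_n,\nu_1,\dots,\nu_n$ are independent.
\end{assumption}
\begin{assumption}\label{a:smooth}\textbf{(Smoothness)}
Almost surely, $H_i\preceq LI$ for every $i$.
\end{assumption}
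\begin{assumption}\label{a:conc}\textbf{(Concentration)}
For every $i$ and every function $\phi$ on $\{0\preceq H\preceq LI\}$ that is $1$-Lipschitz in Frobenius norm,
\[
\ln\E\exp\big(s(\phi(H_i)-\E\phi(H_i))\big)\le\frac{\sigma^2s^2}{2d},\qquad s\in\mathbb R .
\]
\end{assumption}
The constants $\lambda,L,\sigma>0$ do not depend on $d$. Nothing relates the laws of different designs to one another. Assumption~\ref{a:conc} excludes, for example, random diagonal Hessians, which fit in a single vector.

Two families satisfy the assumptions. The first is $H_i=U_i^\top J_iU_i$, with $U_i$ Haar distributed on $SO(d)$ and $J_i$ deterministic and bounded \cite[Ch.~5]{meckes}.

The second is Gaussian features, $A_i=W_i\Sigma_i^{1/2}$. Here $W_i$ has $O(d)$ rows with independent $\N(0,1/d)$ entries, and the $\Sigma_i$ are arbitrary bounded covariances. Clip the singular values of $A_i$ at a large constant. Clipping is a projection onto a convex set, so $H_i$ becomes a Lipschitz function of $W_i$, and Gaussian concentration gives Assumption~\ref{a:conc}.

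Clipping does not affect the limiting optimal errors. It changes the data with probability $e^{-\Omega(d)}$. Projecting any output onto the ball of radius $2\sqrt{d/\lambda}$ raises its mean squared distance to $\theta$ by at most $e^{-\Omega(d)}$. For projected outputs, the clipped and unclipped risks differ by $e^{-\Omega(d)}$, by Cauchy--Schwarz.

\subsection{Convergence Analysis Results}\label{sec:res}
Define
\[
v_e=\frac1d\tr G_e,\qquad
v_\star=\frac1d\,\E\tr\Big(\lambda I+\sum_iH_i\Big)^{-1},\qquad
\Err_e=v_e-v_\star .
\]
Given all the data, $\theta$ is Gaussian with mean $x^\star$ and covariance $(\lambda I+\sum_iH_i)^{-1}$. Every output $\hat x$ therefore satisfies
\begin{equation}\label{eq:pyth}
\tfrac1d\E\|\hat x-\theta\|^2=\tfrac1d\E\|\hat x-x^\star\|^2+v_\star .
\end{equation}
So the results below describe both the optimization error and the statistical risk, and $v_\star$ is the centralized risk.

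\begin{theorem}\label{thm:main}\textbf{(Every schedule)}
Fix $n,\lambda,L,\sigma$, a schedule, an event $e$ and $\zeta>0$. There are $c>0$ and $d_0$, depending only on these, such that the following holds for all $d\ge d_0$ under Assumptions~\ref{a:model}--\ref{a:conc}.
\begin{enumerate}
\item Every output $\hat x$ at $e$ of every $cd^2$-bit protocol satisfies
$\frac1d\E\|\hat x-x^\star\|^2\ge\Err_e-\zeta$.
\item {\tt SD-EP} satisfies $\big|\frac1d\E\|x_e-x^\star\|^2-\Err_e\big|\le\zeta$.
\end{enumerate}
\end{theorem}
Enlarging messages from $O(d\log d)$ to $o(d^2)$ bits thus gains nothing in the limit. The exponent two is sharp, because $O(d^2\log d)$ bits carry $(H_i,b_i)$ with negligible error.

On the star schedule, write $v_T=v_{(0,2T)}$ and $\Err_T=v_T-v_\star$ for the server's values after $T$ rounds, with $v_0=1/\lambda$.

\begin{corollary}\label{cor:lin}
Under Assumptions~\ref{a:model}--\ref{a:conc}, for fixed $T$ and $d\to\infty$, we have $\Err_T\le\lambda^{-1}\big(1+\lambda^2/(nL)^2\big)^{-T}+o(1)$.
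\end{corollary}

For isotropic features the recursion is scalar and can be solved. A subnet with unlimited D2D communication can be treated as one client that holds the pooled data. Sec.~\ref{sec:design} returns to finite $K$.

\begin{theorem}\label{thm:iso}\textbf{(Isotropic Gaussian features)}
Let $S\ge2$ clients use the star schedule under Assumption~\ref{a:model}. Let each $A_i$ have $(\alpha+o(1))d$ rows with independent $\N(0,1/d)$ entries, where $\alpha>0$. Put
\begin{equation}\label{eq:scalar}
\psi(\omega)=\frac{\alpha-1-\omega+\sqrt{(1+\omega-\alpha)^2+4\alpha\omega}}2,\qquad
\omega_1=\lambda,\qquad \omega_{t+1}=\lambda+(S-1)\psi(\omega_t).
\end{equation}
Let $\bar\alpha=S\alpha$, and let $p$ be the positive solution of $p=\lambda+\bar\alpha p/(1+p)$. As $d\to\infty$, the optimal error $\Err_T$ converges to
\[
\Err_T^{(S)}=\frac1{\lambda+S\psi(\omega_T)}-\frac1p .
\]
Moreover, with $\bar\rho=\bar\alpha/(1+p)^2\in(0,1)$,
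\begin{equation}\label{eq:rate}
\lim_{T\to\infty}\frac{\Err^{(S)}_{T+1}}{\Err^{(S)}_T}=\rho_S:=\frac{(S-1)\bar\rho}{S-\bar\rho},
\qquad \bar\rho^{\,S/(S-1)}\le\rho_S\le\bar\rho .
\end{equation}
\end{theorem}
The number $\bar\rho$ does not depend on how the data are divided. The proof shows that
\begin{equation}\label{eq:cheb}
\bar\rho=\Big(\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}\Big)^2,\qquad
\bar\kappa=\frac{\lambda+(\sqrt{\bar\alpha}+1)^2}{\lambda+(\sqrt{\bar\alpha}-1)^2}.
\end{equation}
For $\bar\alpha\ge1$, $\bar\kappa$ is the limiting condition number of $f$. Then $\bar\rho$ is the rate of Chebyshev-accelerated gradient descent, which takes no local steps at all. Pooling can matter far more in the first rounds, when the signal-to-noise ratio $1/\lambda$ is large.

\begin{corollary}\label{cor:phase}
In the setting of Theorem~\ref{thm:iso}, fix $S$ and $\alpha$ with $S\alpha>1$. Let $T(\lambda)$ be the least $T$ for which the limiting optimal risk is at most twice the centralized risk $1/p$. As $\lambda\to0$,
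\[
T(\lambda)=\begin{cases}
\dfrac{\ln(1/\lambda)}{\ln\big((S-1)\alpha/(1-\alpha)\big)}+O(1),&\alpha<1,\\[2ex]
\log_2\ln(1/\lambda)+O(1),&\alpha=1,\\[0.5ex]
O(1),&\alpha>1.
\end{cases}
\]
\end{corollary}

A different choice of designs gives a worst-case statement.

\begin{theorem}\label{thm:worst}\textbf{(Worst case)}
Fix $\kappa>1$, $T\ge1$ and $\zeta\in(0,1)$. There is $c>0$ such that, for all large $d$, there is a distribution on pairs of quadratics $(F_1,F_2)$ on $\mathbb R^d$ with the following properties. Both Hessians have their eigenvalues in $[1,\kappa]$. If two clients hold $F_1$ and $F_2$, then the server's output $\hat z$ after $T$ rounds of any $cd^2$-bit protocol on the star schedule satisfies
\[
\E\|\hat z-z^\star\|^2\ge(1-\zeta)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T}\,\E\|z^\star\|^2,
\]
where $z^\star$ minimizes $F_1+F_2$ and $0<\E\|z^\star\|^2<\infty$.
\end{theorem}
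Chebyshev iteration, with one gradient per client and round, guarantees the reverse inequality with $4$ in place of $1-\zeta$. The rate is therefore sharp.

\subsection{Proof Sketch and Key Intermediate Results}\label{sec:sketch}
Consider a sequence of dimensions $d\to\infty$, of instances satisfying the assumptions, and of deterministic $o(d^2)$-bit protocols. Run {\tt SD-EP} alongside the protocol. Let $M_e$ consist of $h_e$ and all the bits that the protocol sends at $e$, and let $\F_e=(M_{e'})_{e'\prec e}$. For $e=(i,k)$, both $M_e$ and any output at $e$ are functions of $(\F_e,D_i)$. All the $M_e$ together have entropy $o(d^2)$. Put
\[
R_e=(\Omega_e+H_i)^{-1},\quad \tilde x_e=G_e(h_e+r_e),\quad
\delta_e=h_e-h_{e^-},\quad \Delta_e=\Lambda_e-\Lambda_{e^-},\quad \xi_e=\delta_e-\Delta_e\theta .
\]
The vector $\tilde x_e$ equals $x_e$ up to rounding, and is a function of $(\F_e,M_e)$.

We write $\law$ for a conditional law and $W_2$ for the quadratic Wasserstein distance. For a $\G$-measurable covariance $C$, the notation
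\[
V\mid\G\approx\N(0,C)\qquad\text{means}\qquad \E\,W_2^2\big(\law(V\mid\G),\N(0,C)\big)=o(d).
\]
The words ``bounded'' and ``Lipschitz'' always refer to constants independent of $d$. Matrices are bounded in operator norm. A set of events is \emph{closed} if it contains all predecessors of its members.

The first lemma is the usual rectangle property of protocols.
\begin{lemma}\label{lem:rect}(Rectangle lemma)
Let $\mathcal C$ be closed. Given $\theta$ and $(M_e)_{e\in\mathcal C}$, the datasets $D_j$ are independent. The conditional law of $D_j$ is $\law(D_j\mid\theta,\F_{e'},M_{e'})$, where $e'$ is the last event of node $j$ in $\mathcal C$. If there is no such event, it is $\law(D_j\mid\theta)$.
\end{lemma}

The second lemma is the only place where the bit budget is used. It says that, to anyone who has seen $o(d^2)$ bits, a Gaussian vector with a data-dependent covariance looks like a Gaussian vector with the average covariance.
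\begin{lemma}\label{lem:avg}(Averaging lemma)
Let $M$ be a discrete random variable with entropy $o(d^2)$. Let $C(H)$ be a bounded covariance matrix of order at most $3d$ that is Lipschitz in $H$ for the Frobenius norm. If $V\mid(M,H_i)\approx\N(0,C(H_i))$, then $V\mid M\approx\N(0,\E C(H_i))$.
\end{lemma}

Closeness in $W_2$ does not survive conditioning in general. It does when the conditioning variable contains Gaussian noise, as $\theta$ does even given all the data.
\begin{lemma}\label{lem:cond}(Conditioning lemma)
Let $\G\subseteq\G'$, and let $c>0$ be a constant. Let $(U,V)$ have dimension $O(d)$ and be Gaussian given $\G'$, with any mean, bounded covariance and $\Cov(U\mid\G')\succeq cI$. Suppose that $(U,V)\mid\G\approx\N(0,\diag(C_1,C_2))$, where $C_1\succeq cI$ and $C_2$ are deterministic and bounded. Then
\[
\E\,\KL\big(\law(U\mid\G)\,\|\,\N(0,C_1)\big)=o(d)\qquad\text{and}\qquad V\mid(\G,U)\approx\N(0,C_2).
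\]
\end{lemma}

The main step is an induction over events.
\begin{lemma}\label{lem:chan}(Gaussian channel lemma)
For every event $e=(i,k)$, we have $\Delta_e\succeq0$, and:
\begin{enumerate}
\item[(a)] $\theta-x_e\mid(\F_e,D_i)\approx\N(0,R_e)$;
\item[(b)] $\E\,\KL\big(\law(\theta\mid\F_e,M_e)\,\|\,\N(\tilde x_e,G_e)\big)=o(d)$;
\item[(c)] $\xi_e\mid(\F_e,\theta)\approx\N(0,\Delta_e)$.
\end{enumerate}
\end{lemma}
Part (c) says that the increment $\delta_e$ is nearly the output of a Gaussian channel with input $\theta$. Part (b) implies that the protocol's own bits add almost nothing about $\theta$ to this increment. Together, they let us replace each earlier message of the other nodes by a Gaussian channel followed by processing that ignores $\theta$. The posterior can then be computed exactly, which gives (a). By (a), $x_e$ is asymptotically the posterior mean even given the protocol's messages, and Theorem~\ref{thm:main} follows.

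\subsection{Learning-Efficiency Co-Optimization}\label{sec:design}
For the problems considered here, the proxy objective of \cite{cwb} can be replaced by the exact error $\Err_e$. Given link costs and a horizon, the best schedule within a budget is found by evaluating \eqref{eq:rec} on finitely many candidates. The network enters only through the indices $e[j]$, that is, through the age of information. Mixing weights and spectral gaps play no role. For isotropic features we also obtain a simple rule.

\begin{corollary}\label{cor:design}
Under Assumption~\ref{a:model}, let $n$ clients each hold $(\bar\alpha/n+o(1))d$ isotropic Gaussian samples as in Theorem~\ref{thm:iso}. Let them form $S\ge2$ equal subnets with undirected, connected D2D graphs of diameter at most $D$. Let $\Err$ be the limiting optimal error at the server after $T$ global rounds of an SD-FL schedule that samples at least one client per subnet in each round. If $K\ge2D$, then
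\[
\Err_T^{(S)}\le\Err\le\Err_T^{(n)},
\]
where both sides use the same $\bar\alpha$. Moreover, $\Err\to\Err_T^{(S)}$ as $K\to\infty$.
\end{corollary}
By \eqref{eq:rate}, one sampled client per subnet and $K=2D$ already give an asymptotic exponent within a factor $S/(S-1)$ of the best possible. Further D2D rounds are mainly useful in the initial phase described by Corollary~\ref{cor:phase}.

\section{Performance Evaluation}
\subsection{Comparisons with Related Works}
Table~\ref{tab:cmp} places Theorem~\ref{thm:main} among earlier lower bounds and exact analyses.

\begin{table}[ht]
\centering
\caption{Scope of lower bounds and exact analyses.}\label{tab:cmp}
\begin{tabular}{llll}
\hline
Work & Algorithms covered & Resource & Precision\\
\hline
\cite{as,scaman,kluger} & span-type methods & rounds & order\\
\cite{graph,novoselov} & oracle methods & rounds and queries & order\\
\cite{as} & all protocols & bits in one round & order\\
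\cite{zdjw,braverman} & all protocols & total bits & order\\
\cite{wonder} & weighted ridge averages & one round & exact limit\\
\cite{cmw} & centralized first-order methods & iterations & exact limit\\
Theorem~\ref{thm:main} & all $o(d^2)$-bit protocols & any fixed schedule & exact limit\\
\hline
\end{tabular}
\end{table}

\subsection{Varying the Subnet Size}
The synthetic task of \cite{cwb} has $d=200$, $30$ clients with $30$ samples each, unit signal variance and noise variance $0.04$. With uncorrelated features, this corresponds to $\bar\alpha=4.5$ and $\lambda=2\times10^{-4}$. Table~\ref{tab:num} evaluates Theorem~\ref{thm:iso} for three groupings. These are values of the limiting formula, not experiments, and the experiments in \cite{cwb} use correlated features. The final rates are similar, while the first rounds differ by orders of magnitude.

\begin{table}[ht]
\centering
\caption{Optimal risk divided by the centralized risk after $T$ global rounds, with unlimited D2D communication.}\label{tab:num}
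\begin{tabular}{lcccccccc}
\hline
Subnets & $\alpha$ & $T=1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $\rho_S$\\
\hline
$S=30$ (no D2D) & 0.15 & 2780 & 525 & 103 & 21.0 & 4.99 & 1.83 & 0.216\\
$S=6$ & 0.75 & 924 & 63.7 & 6.54 & 1.78 & 1.14 & 1.03 & 0.192\\
$S=3$ & 1.5 & 2.33 & 1.17 & 1.03 & 1.00 & 1.00 & 1.00 & 0.160\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined what a fixed communication schedule is worth for high-dimensional least squares with a Gaussian signal and independent, concentrated designs of known law. Among all protocols with $o(d^2)$-bit messages, expectation propagation is asymptotically optimal at every node and every time. The formula quantifies the benefit of D2D cooperation, and it removes the structural assumptions from the $\sqrt\kappa$ round lower bound. Exact results for unknown feature covariances, for non-quadratic losses, and for schedules that grow with $d$ remain open.

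\appendices
\section{Proof of General Lemmas}
We work along the sequence fixed in Sec.~\ref{sec:sketch}. A smoothing parameter $\eta\in(0,1)$ is held fixed while $d\to\infty$, and is then sent to zero. The notation $I(\cdot\,;\cdot)$ denotes mutual information.

\subsection*{Part 1: Preliminaries}
We use four facts. In the first two, $\gamma=\N(m,C)$ with $C\succ0$. All measures have finite second moments.
\begin{enumerate}
\item[(F1)] \emph{Transport inequality} \cite{talagrand}: $W_2^2(\mu,\gamma)\le2\|C\|\,\KL(\mu\|\gamma)$.
\item[(F2)] \emph{HWI inequality} \cite{ov}: $\KL(\mu\|\gamma)\le W_2(\mu,\gamma)\big(\int\|\nabla\ln\frac{d\mu}{d\gamma}\|^2d\mu\big)^{1/2}$.
\item[(F3)] \emph{Stein kernel bound} \cite[Prop.~3.1]{lnp}: let $\mu$ be centered, and let a matrix function $\tau$ satisfy $\int v\,\phi(v)\,d\mu=\int\tau\nabla\phi\,d\mu$ for all smooth test functions $\phi$. Then $W_2^2(\mu,\N(0,I))\le\int\|\tau-I\|_F^2\,d\mu$.
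\item[(F4)] $\KL\big(\mu*\N(0,\eta I)\,\|\,\mu'*\N(0,\eta I)\big)\le W_2^2(\mu,\mu')/(2\eta)$. This is joint convexity of $\KL$, applied to an optimal coupling.
\end{enumerate}

The relation $V\mid\G\approx\N(0,C)$ holds if and only if there is a vector $V^\circ$ with $\law(V^\circ\mid\G)=\N(0,C)$ and $\E\|V-V^\circ\|^2=o(d)$. One may build $V^\circ$ from $V$, $\G$ and independent auxiliary randomness. Hence the relation is unaffected by changes to $V$ of mean square $o(d)$. It also passes to any smaller $\sigma$-field for which $C$ is measurable.

Since $(\Omega_e+LI)^{-1}\preceq G_e\preceq\Omega_e^{-1}$, induction gives $0\preceq\Lambda_e\preceq LI$ and $\Omega_e\succeq\lambda I$. Thus $\Omega_e$, $R_e$, $G_e$ and their inverses are bounded. Every vector in \eqref{eq:upd} then has norm $O(1+\sum_j\|b_j\|)$, and so has fourth moment $O(d^2)$. Also $\|Q(v)-v\|^2\le1/d+\|v\|^2\mathbf 1\{\|v\|>d\}$. All rounding errors therefore have mean square $O(1)$. In particular, $\E\|\tilde x_e-x_e\|^2=O(1)$.

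Let $\mathcal D=(D_1,\dots,D_n)$. Given $\mathcal D$, all messages are determined, and $\theta$ is Gaussian with covariance between $I/(\lambda+nL)$ and $I/\lambda$.

\subsection*{Part 2: The Common Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Given $\theta$, the $D_j$ are independent. For an event $e$ of node $j$, write $M_e=\phi_e(D_j,\F_e)$. Since $\mathcal C$ is closed, the messages in $\mathcal C$ take prescribed values $(m_e)$ exactly when, for each $j$,
\[
D_j\in\big\{D:\ \phi_e\big(D,(m_{e''})_{e''\prec e}\big)=m_e\ \text{ for all events $e\in\mathcal C$ of node $j$}\big\}.
\]
This is a product event. Its $j$th factor involves only $m_{e'}$ and the values at predecessors of $e'$. The same factor arises for the closed set formed by $e'$ and its predecessors, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Write $H=H_i$. We may assume that $\law(V\mid M,H)=\N(0,C(H))$ exactly. Adding independent $\N(0,\eta I)$ noise to $V$ and to the target changes their $W_2$ distance by at most $2\sqrt{3\eta d}$. So we may also assume that $C(H)\succeq\eta I$.

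Comparing Gaussian entropies gives $I(H;V\mid M)=O(d)$. Therefore $I(H;M,V)=o(d^2)$. Put
\[
\bar C=\E C(H),\qquad \tau=\E[C(H)\mid M,V].
\]
Let $\ell$ be the Lipschitz constant of $C$, and let $\mu$ be any law for $H$. For a matrix $E$ with $\|E\|_F=1$, Assumption~\ref{a:conc} and the variational formula for $\KL$ give
\[
s\,\langle E,\E_\mu C-\bar C\rangle\le\KL(\mu\|\law(H))+\frac{\ell^2\sigma^2s^2}{2d}\qquad\text{for all }s>0 .
\]
Optimizing over $s$ and $E$ yields $\|\E_\mu C-\bar C\|_F^2\le2\ell^2\sigma^2\KL(\mu\|\law(H))/d$. Take $\mu=\law(H\mid M,V)$ and average:
\begin{equation}\label{eq:stein}
\E\|\tau-\bar C\|_F^2\le\frac{2\ell^2\sigma^2}{d}\,I(H;M,V)=o(d).
\end{equation}
Given $M$, the vector $V$ is centered. Gaussian integration by parts given $(M,H)$ shows that
\[
\E[V\phi(V)\mid M]=\E[C(H)\nabla\phi(V)\mid M]=\E[\tau\nabla\phi(V)\mid M].
\]
So (F3) applies to $\bar C^{-1/2}V$ given $M$, with kernel $\bar C^{-1/2}\tau\bar C^{-1/2}$. Together with \eqref{eq:stein}, it gives
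\[
\E W_2^2\big(\law(V\mid M),\N(0,\bar C)\big)\le\|\bar C\|\,\eta^{-2}\,\E\|\tau-\bar C\|_F^2=o(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $g$ be an independent standard Gaussian vector. Put $Y=(U,V+\sqrt\eta\,g)$ and $\gamma=\N(0,\diag(C_1,C_2+\eta I))$. Then $\E W_2^2(\law(Y\mid\G),\gamma)=o(d)$, and $\E\|Y\|^2=O(d)$.

Let $\beta^2$ bound $\Cov(V\mid\G')$. Given $\G'$, the variance of $\langle(a,b),Y\rangle$ is at least $(\sqrt c\,\|a\|-\beta\|b\|)_+^2+\eta\|b\|^2$. So $Y$ is Gaussian given $\G'$, with covariance at least $c_\eta I$ for a constant $c_\eta>0$.

The score of $\law(Y\mid\G)$ at $Y$ is the conditional expectation, given $(\G,Y)$, of the score of $\law(Y\mid\G')$. Its mean square is therefore $O(d)$. The score of $\gamma$ at $Y$ also has mean square $O(d)$. By (F2) and Cauchy--Schwarz,
\[
\E\,\KL(\law(Y\mid\G)\,\|\,\gamma)=o(d).
\]
By the chain rule, the left side equals
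\[
\E\,\KL\big(\law(U\mid\G)\,\|\,\N(0,C_1)\big)+\E\,\KL\big(\law(V+\sqrt\eta\,g\mid\G,U)\,\|\,\N(0,C_2+\eta I)\big).
\]
The first term gives the first claim. For the second claim, apply (F1) to the second term and let $\eta\to0$.
\end{proof}

\subsection*{Part 3: Proof of Lemma~\ref{lem:chan}}
We use induction on the slot. Fix $e=(i,k)$, and assume the lemma for all events in earlier slots.

\medskip\noindent\textbf{Proof of (a).}
Let $\mathcal O$ be the set of predecessors of $e$ at nodes other than $i$. By telescoping,
\[
r_e=\sum_{e'\in\mathcal O}\delta_{e'},\qquad \Omega_e=\lambda I+\sum_{e'\in\mathcal O}\Delta_{e'} .
\]
For $e'\in\mathcal O$, take an independent standard Gaussian vector $g_{e'}$ and put
\[
Z_{e'}=\delta_{e'}+\eta\theta+\sqrt\eta\,g_{e'}=(\Delta_{e'}+\eta I)\theta+\xi_{e'}+\sqrt\eta\,g_{e'} .
\]
In this part, the constants in $O(\cdot)$ do not depend on $\eta$.

\emph{One message.} Fix $e'\in\mathcal O$ and drop it from the notation. Let $\mathsf K=\law(Z,M\mid\theta,\F)$. Let $\bar{\mathsf K}$ be the kernel that draws
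\[
Z\sim\gamma_\theta:=\N\big((\Delta+\eta I)\theta,\ \Delta+\eta I\big)
\]
and then draws $M$ from $\law(M\mid Z,\F)$, which does not involve $\theta$. The latter law is defined arbitrarily on histories of probability zero. The chain rule gives
\[
\E\,\KL(\mathsf K\|\bar{\mathsf K})=\E\,\KL\big(\law(Z\mid\theta,\F)\,\|\,\gamma_\theta\big)+I(\theta;M\mid Z,\F).
\]
The first term is $o(d)$, by (c) for $e'$ and (F4).

For the second term, put $\check x=\tilde x+G(Z-\delta)=G(r+h-\delta+Z)$. Both $r$ and the previous message $h-\delta$ are functions of $\F$, so $\check x$ is a function of $(Z,\F)$. Let $\varphi_m$ be the density of $\N(m,G)$, and let $\pi$ denote conditional densities of $\theta$. Since $\KL$ is nonnegative,
\begin{align*}
I(\theta;M\mid Z,\F)&\le\E\ln\frac{\pi(\theta\mid M,Z,\F)}{\varphi_{\check x}(\theta)}\\
&=I(\theta;Z\mid M,\F)+\E\ln\frac{\pi(\theta\mid M,\F)}{\varphi_{\tilde x}(\theta)}+\E\ln\frac{\varphi_{\tilde x}(\theta)}{\varphi_{\check x}(\theta)} .
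\end{align*}
Given $(M,\F)$, observing $Z$ is the same as observing $\eta\theta+\sqrt\eta\,g$. So the first term is at most $\frac d2\ln(1+\eta/\lambda)$. The second term is $o(d)$, by (b) for $e'$. The third is $O(\sqrt\eta\,d)$, because $\E\|\check x-\tilde x\|^2=O(\eta d)$ and $\E\|\theta-\tilde x\|^2=O(d)$. Hence
\begin{equation}\label{eq:kernel}
\E\,\KL(\mathsf K_{e'}\|\bar{\mathsf K}_{e'})\le O(\sqrt\eta\,d)+o(d).
\end{equation}

\emph{All messages.} Let $Y=(D_i,\F_e,(Z_{e'})_{e'\in\mathcal O})$, and let $P$ be the law of $(\theta,Y)$. List the predecessors of $e$ in order of slots. Every initial segment of the list is closed. By Lemma~\ref{lem:rect}, $P$ can be generated as follows. Draw $(\theta,D_i)$ and go through the list. At an event of node $i$, compute the message from $D_i$ and earlier messages. At an event $e'\in\mathcal O$, draw $(Z_{e'},M_{e'})$ from $\mathsf K_{e'}$. The earlier $Z$'s do not affect this draw, since given $\theta$ and the earlier messages they reveal only independent noise.

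Let $\bar P$ be the law obtained by using $\bar{\mathsf K}_{e'}$ in place of each $\mathsf K_{e'}$. By the chain rule and \eqref{eq:kernel},
\[
\E_P\,\KL\big(P_{\theta\mid Y}\,\|\,\bar P_{\theta\mid Y}\big)\le\KL(P\|\bar P)\le O(\sqrt\eta\,d)+o(d).
\]
Under $\bar P$, the only factors that involve $\theta$ are the prior, the likelihood of $y_i$, and the terms $\exp\big(Z_{e'}^\top\theta-\frac12\theta^\top(\Delta_{e'}+\eta I)\theta\big)$. Therefore $\bar P_{\theta\mid Y}=\N(x^\eta,R^\eta)$, where
\[
R^\eta=(\Omega_e+H_i+|\mathcal O|\eta I)^{-1},\qquad x^\eta=R^\eta\Big(b_i+\sum_{e'\in\mathcal O}Z_{e'}\Big).
\]
By (F1), there is a vector $V$ with $\law(V\mid Y)=\N(0,R^\eta)$ and $\E_P\|\theta-x^\eta-V\|^2\le O(\sqrt\eta\,d)+o(d)$. As $R^\eta$ is a function of $D_i$, the vector $V$ has the same law given $(\F_e,D_i)$. Finally, $\E_P\|x^\eta-x_e\|^2=O(\eta d)$, and $R_e-R^\eta$ is positive semidefinite with trace $O(\eta d)$. Letting $d\to\infty$ and then $\eta\to0$ proves (a).

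\medskip\noindent\textbf{Proof of (b).}
By (a), $\theta-\tilde x_e\mid(\F_e,M_e,H_i)\approx\N(0,R_e)$. The matrix $R_e$ is a bounded Lipschitz function of $H_i$. Lemma~\ref{lem:avg} gives $\theta-\tilde x_e\mid(\F_e,M_e)\approx\N(0,G_e)$. Now apply Lemma~\ref{lem:cond} with $U=\theta-\tilde x_e$, $V=0$ and $\G'=\sigma(\mathcal D)$.

\medskip\noindent\textbf{Proof of (c) and of $\Delta_e\succeq0$.}
Put $\varepsilon_e=\theta-x_e$. Up to rounding, \eqref{eq:rec} and \eqref{eq:upd} give
\begin{equation}\label{eq:noise}
h_e-\Lambda_e\theta=-G_e^{-1}\varepsilon_e-(r_e-\Omega_e\theta).
\end{equation}

\emph{The case $k=1$.} Here $\F_e$ is trivial, and up to rounding $\xi_e$ equals $\xi^\circ=\lambda\theta-G_e^{-1}\varepsilon_e$. Given $H_i$, the pair $(\theta,\varepsilon_e)$ is centered Gaussian, with covariances $I/\lambda$ and $R_e$ and cross-covariance $R_e$. Since $\E R_e=G_e$, the average covariance of $(\theta,\xi^\circ)$ is
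\[
\diag(I/\lambda,\ G_e^{-1}-\lambda I)=\diag(I/\lambda,\ \Delta_e).
\]
Apply Lemma~\ref{lem:avg}, and then Lemma~\ref{lem:cond} with $U=\theta$, $V=\xi^\circ$ and $\G'=\sigma(\mathcal D)$.

\emph{The case $k\ge2$.} Write $R,G$ for the matrices at $e$, and $R_-,G_-,\varepsilon_-$ for the quantities at $e^-$. Let $\G=(\F_{e^-},M_{e^-})$. Let $\mathcal A$ be the set of predecessors of $e$ other than $e^-$ and its predecessors. No event of $\mathcal A$ belongs to node $i$. Put
\[
\Xi=\Omega_e-\Omega_{e^-}=\sum_{e'\in\mathcal A}\Delta_{e'}\succeq0,\qquad
u=r_e-r_{e^-}-\Xi\theta=\sum_{e'\in\mathcal A}\xi_{e'} .
\]
From \eqref{eq:upd}, $R^{-1}\varepsilon_e=R_-^{-1}\varepsilon_--u$. Subtracting \eqref{eq:noise} at $e^-$ from \eqref{eq:noise} at $e$ gives, up to rounding,
\begin{equation}\label{eq:xi}
\xi_e=G_-^{-1}\varepsilon_--u-G^{-1}R\,(R_-^{-1}\varepsilon_--u).
\end{equation}

\emph{Step 1: replacing $u$ by a Gaussian vector.} List $\mathcal A$ in order of slots. By Lemma~\ref{lem:rect}, the law of $\xi_{e'}$ given $\theta$, $\G$ and the messages earlier in the list is $\law(\xi_{e'}\mid\F_{e'},\theta)$. By (c) for $e'$, we can therefore couple the $\xi_{e'}$ one after another with vectors of law $\N(0,\Delta_{e'})$. Each of these is independent of $\theta$, $\G$ and the previous ones. Summing, we obtain a standard Gaussian vector $g$, independent of $(\theta,\G)$, with
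\[
\E\|u-\Xi^{1/2}g\|^2=o(d).
\]
The vector $g$ is a function of $\theta$, $\F_e$ and auxiliary randomness. Let $\xi^\circ$ be the right side of \eqref{eq:xi} with $u$ replaced by $\Xi^{1/2}g$. It is a function of $(\theta,\G,D_i,g)$, and $\E\|\xi_e-\xi^\circ\|^2=o(d)$.

The last event of node $i$ before $e$ is $e^-$. By Lemma~\ref{lem:rect}, $D_i$ is thus independent of $(\F_e,g)$ given $(\theta,\G)$. It follows that $g$ is independent of $(\theta,\G,D_i)$, and that
\[
\law(\xi^\circ\mid\theta,\F_e,g)=\law(\xi^\circ\mid\theta,\G,g).
\]
So it suffices to prove
\begin{equation}\label{eq:goal}
\xi^\circ\mid(\theta,\G,g)\approx\N(0,\Delta_e).
\end{equation}
This statement depends only on the joint law of $(\theta,\G,D_i,g)$. We may therefore take $g$ to be independent of $(\theta,\mathcal D)$ from now on.

\emph{Step 2: the average covariance.} By (a) for $e^-$, we have
\[
(\varepsilon_-,g,\xi^\circ)\mid(\G,H_i)\approx\N(0,C(H_i)).
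\]
Here $C(H_i)$ is the covariance that this triple would have, given $H_i$, if $\varepsilon_-$ were exactly $\N(0,R_-)$ and independent of $g$. Its blocks are sums of products of $H_i$, $R$, $R_-$ and bounded deterministic matrices. So $C$ is bounded and Lipschitz. In this exact model,
\begin{align*}
\E[\xi^\circ\varepsilon_-^\top]&=G_-^{-1}\,\E R_--G^{-1}\,\E R=0,\\
\E[\xi^\circ g^\top]&=-\Xi^{1/2}+G^{-1}(\E R)\,\Xi^{1/2}=0 .
\end{align*}
Moreover, $R(R_-^{-1}\varepsilon_--\Xi^{1/2}g)$ has conditional covariance $R(R_-^{-1}+\Xi)R=R$. By the definition of $\xi^\circ$,
\[
G^{-1}R\,(R_-^{-1}\varepsilon_--\Xi^{1/2}g)=G_-^{-1}\varepsilon_--\Xi^{1/2}g-\xi^\circ ,
\]
and the three terms on the right are uncorrelated. Taking covariances gives $G^{-1}=G_-^{-1}+\Xi+\E[\xi^\circ\xi^{\circ\top}]$. Hence $\E[\xi^\circ\xi^{\circ\top}]=\Delta_e$. This proves that $\Delta_e\succeq0$ and that $\E C(H_i)=\diag(G_-,I,\Delta_e)$.

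\emph{Step 3: conditioning.} Let $U=(\theta-\tilde x_{e^-},\,g)$. By Step 2 and Lemma~\ref{lem:avg},
\[
(U,\xi^\circ)\mid\G\approx\N\big(0,\diag(G_-,I,\Delta_e)\big).
\]
Given $\mathcal D$, the pair $(U,\xi^\circ)$ is an affine function of $(\theta,g)$ with bounded linear part. It is thus Gaussian with bounded covariance, and $\Cov(U\mid\mathcal D)\succeq\min\{1,(\lambda+nL)^{-1}\}I$. Since $\tilde x_{e^-}$ is a function of $\G$, conditioning on $(\G,U)$ is the same as conditioning on $(\theta,\G,g)$. Lemma~\ref{lem:cond} now gives \eqref{eq:goal}, which completes the induction. \hfill$\square$

\section{Proofs of Theorems and Corollaries}
\subsection{Proof of Theorem~\ref{thm:main}}
Consider any sequence as in Sec.~\ref{sec:sketch}. Lemma~\ref{lem:chan}(a) implies
\begin{equation}\label{eq:mean}
\E\big\|\E[\theta\mid\F_e,D_i]-x_e\big\|^2=o(d),\qquad \E\|\theta-x_e\|^2=\tr G_e+o(d).
\end{equation}
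An output $\hat x$ at $e$ is a function of $(\F_e,D_i)$. Hence
\[
\E\|\hat x-\theta\|^2\ge\E\big\|\E[\theta\mid\F_e,D_i]-\theta\big\|^2=\tr G_e-o(d).
\]
By \eqref{eq:pyth}, both claims of the theorem hold along the sequence with $o(1)$ in place of $\zeta$.

Suppose that no suitable $c$ and $d_0$ existed. Then there would be a sequence of counterexamples with $d\to\infty$ and $o(d^2)$-bit messages. Fixing the shared randomness makes each protocol deterministic without increasing its error. This contradicts the previous paragraph. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:lin}}
Let $\bar x=x_{(0,2T)}$, and let the subscript $i$ refer to the event $(i,2T-1)$. We have $(\lambda I+\sum_i\Lambda_i)\bar x=\sum_ih_i$, and $h_i=\Lambda_ix_i+b_i-H_ix_i$ up to rounding. Thus, up to rounding,
\[
\Big(\lambda I+\sum_iH_i\Big)(\bar x-x^\star)=\sum_i(H_i-\Lambda_i)(\bar x-x_i),
\]
where $\|H_i-\Lambda_i\|\le L$. Each $\tilde x_i$ is a function of $\F_{(0,2T)}$. So \eqref{eq:mean} and orthogonality of conditional expectations give
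\[
\tfrac1d\E\|\bar x-x_i\|^2=v_{(i,2T-1)}-v_T+o(1)\le v_{T-1}-v_T+o(1).
\]
The inequality holds because the increments $\Delta_e$ are positive semidefinite. By Theorem~\ref{thm:main},
\[
\Err_T\le(nL/\lambda)^2(\Err_{T-1}-\Err_T)+o(1).
\]
Rearrange and iterate, starting from $\Err_0\le1/\lambda$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iso}}
By rotation invariance, all matrices in \eqref{eq:rec} are multiples of $I$. The Marchenko--Pastur theorem \cite{mp} states that $\frac1d\E\tr(\omega I+H_i)^{-1}$ converges, for $\omega>0$, to the positive solution $G$ of $1/G=\omega+\alpha/(1+G)$. These functions are uniformly Lipschitz on $\omega\ge\lambda$, so the limit passes through finitely many steps of \eqref{eq:rec}. The quantity $\psi=1/G-\omega$ satisfies
\begin{equation}\label{eq:psi}
\psi=\frac{\alpha(\omega+\psi)}{1+\omega+\psi},
\end{equation}
whose positive root is given in \eqref{eq:scalar}. In round $t$, a client knows the other clients' messages from round $t-1$. Thus $\Omega_{(i,2t-1)}\to\omega_tI$ and $v_T\to1/(\lambda+S\psi(\omega_T))$. The same theorem applied to the pooled data gives $v_\star\to1/p$.

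Differentiating \eqref{eq:psi} gives $\psi'=a/(1-a)$, where $a=\alpha/(1+\omega+\psi)^2$. Here $0<a<1$, because $\alpha/(1+\omega+\psi)=\psi/(\omega+\psi)<1$. So $\psi$ is strictly increasing, and it is bounded by $\alpha$. Hence $\omega_t$ increases strictly to a fixed point $\omega_\infty$.

At this point $\omega_\infty+\psi=\lambda+S\psi$, and \eqref{eq:psi} shows that this number is $p$. Thus $a=\bar\rho/S$ and $\Err_T^{(S)}\to0$. By the mean value theorem, the ratio of successive errors tends to $(S-1)\psi'(\omega_\infty)=\rho_S$.

The equation for $p$ gives $\bar\alpha/(1+p)<1$, so $\bar\rho<1$. The bounds in \eqref{eq:rate} follow from Bernoulli's inequality and
\[
\frac1{\rho_S}=1+\frac S{S-1}\Big(\frac1{\bar\rho}-1\Big).
\]
Finally, the equation for $p$ can be written as
\[
\bar\rho^{1/2}+\bar\rho^{-1/2}=\frac{\lambda+\bar\alpha+1}{\sqrt{\bar\alpha}}=\frac{2(\bar\kappa+1)}{\bar\kappa-1},
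\]
which is \eqref{eq:cheb}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:phase}}
As $\lambda\to0$, we have $p\to\bar\alpha-1>0$. The increasing map $\omega\mapsto(S-1)\psi(\omega)$ lies above the diagonal near zero and is bounded. It has a unique positive fixed point, at which $S\psi=\bar\alpha-1$. Its iterates converge to that point from any positive start, and the recursion \eqref{eq:scalar} dominates them. So once $\omega_t$ exceeds any fixed positive constant, $O(1)$ further rounds suffice.

If $\alpha>1$, then $\omega_2\ge(S-1)(\alpha-1)$, and we are done. If $\alpha\le1$, then $\psi(0+)=0$, so the target also requires $\omega_T$ to exceed a positive constant. It remains to count the rounds until this happens.

Let $\alpha=1$. For $\omega\le1$ we have $\frac12\sqrt\omega\le\psi(\omega)\le\sqrt\omega$. While $\omega_t\le1$, it follows that $\frac12\sqrt{\omega_t}\le\omega_{t+1}\le S\sqrt{\omega_t}$. Hence $\ln(1/\omega_t)=2^{1-t}\ln(1/\lambda)+O(1)$, which gives the claim.

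Let $\alpha<1$, and put $\beta=(S-1)\alpha/(1-\alpha)>1$. Equation \eqref{eq:psi} reads $\psi\,(1-\alpha+\omega+\psi)=\alpha\omega$. Hence
\[
\frac{\beta\omega}{1+\omega/(1-\alpha)^2}\le(S-1)\psi(\omega)\le\beta\omega .
\]
The upper bound gives $\omega_t\le\lambda\beta^t/(\beta-1)$. Taking reciprocals in the lower bound gives $1/\omega_t\le\beta^{1-t}/\lambda+O(1)$. So $T(\lambda)=\log_\beta(1/\lambda)+O(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:worst}}
Take $n=2$ and $\lambda=2/(\kappa-1)$. Let each $A_i$ consist of $\lfloor d/2\rfloor$ rows of an independent Haar rotation, so that $H_i$ is a projection. The matrices in \eqref{eq:rec} are again multiples of $I$. In the limit, $G=\frac12\big(\frac1\omega+\frac1{\omega+1}\big)$, and so
\[
\psi(\omega)=\frac1G-\omega=\frac\omega{2\omega+1},\qquad \omega_{t+1}=\lambda+\psi(\omega_t),\qquad v_t\to\frac1{\lambda+2\psi(\omega_t)} .
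\]
The sequence $\omega_t$ increases strictly from $\omega_1=\lambda$ to the fixed point $\omega_\infty$, which satisfies
\[
2\omega_\infty+1=1+\lambda+\sqrt{\lambda^2+2\lambda}=\frac1q,\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Theorem~\ref{thm:main} gives $\Err_t\ge-o(1)$. With Corollary~\ref{cor:lin}, this shows that $v_\star\to1/(\lambda+2\psi(\omega_\infty))$. Hence $\Err_t$ has a positive limit $E_t$ as $d\to\infty$, and $E_{t+1}/E_t\to\psi'(\omega_\infty)=q^2$. Choose $t$ with
\[
E_{t+T}\ge(1-\zeta/2)\,q^{2T}E_t .
\]

Run $t$ rounds of {\tt SD-EP}. After the last downlink, all three nodes know $\bar x=x_{(0,2t)}$. Define
\[
F_i(z)=\frac2\lambda\Big(\ell_i(\bar x+z)+\frac\lambda4\|\bar x+z\|^2\Big),\qquad i=1,2 .
\]
The Hessian of $F_i$ is $I+(\kappa-1)H_i$, and $z^\star=x^\star-\bar x$. By Theorem~\ref{thm:main}, $\frac1d\E\|z^\star\|^2\to E_t$.

Client $i$ knows $F_i$. So any $T$-round protocol for $(F_1,F_2)$ can be appended to these $t$ rounds, giving a protocol with $t+T$ rounds and output $\bar x+\hat z$. For small $c$ and large $d$, Theorem~\ref{thm:main} gives
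\[
\tfrac1d\E\|\hat z-z^\star\|^2\ge E_{t+T}-\tfrac\zeta4q^{2T}E_t\ge\big(1-\tfrac{3\zeta}4\big)q^{2T}E_t .
\]
The claim follows for large $d$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:design}}
The limit $\Err$ exists because \eqref{eq:rec} is scalar, as in Theorem~\ref{thm:iso}. A client that holds all the data of a subnet can simulate that subnet. So every protocol on the SD-FL schedule yields a protocol for $S$ clients on the star schedule, with messages at most $n$ times as long. This gives $\Err\ge\Err_T^{(S)}$.

If $K\ge2D$, a subnet can spread the server's message in $D$ slots, and collect all its members' replies in another $D$ slots. This simulates the star schedule with $n$ clients, and gives $\Err\le\Err_T^{(n)}$.

For the last claim, run {\tt SD-EP} for the $S$ pooled subnets. The update \eqref{eq:upd} minimizes a quadratic with bounded condition number. Let one member of each subnet solve it by gradient descent from zero, collecting rounded gradients in $2D$ slots per step. For fixed $K$, the mean squared error of this solution is $O(e^{-c'K}d)+o(d)$, where $c'>0$ does not depend on $K$ or $d$. Apart from rounding, \eqref{eq:upd} is linear with bounded coefficients. The same error bound therefore holds for the server's output after $T$ rounds. Let $d\to\infty$ and then $K\to\infty$. \hfill$\square$

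\end{document}
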